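# A Short Proof of Convergence for Virtual-Event-Based Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Virtual-event-based samplers are Markov chain Monte Carlo algorithms for models whose latent variables are point processes. Hong, Shelton, and Zhu (2024) showed that an irreducible and aperiodic sampler of this kind converges in total variation from every initial distribution, provided that each initial event is eventually discarded. Their proof reduces the statement to the ergodic theorem for Harris chains. In this paper, we give a short proof that uses only basic measure theory and the Markov property. A diagonal argument produces a test function whose variance the chain does not reduce, and irreducibility and aperiodicity force this function to vanish. No recurrence theory, small set, coupling, or reversibility is needed. The argument also identifies the limiting distance to the posterior when initial events can survive forever.

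**Keywords:** Markov chain Monte Carlo, point processes, virtual events, total variation, Neyman-Scott processes

## 1. Introduction

Latent point processes have long been used to explain the clustering of observed events (Neyman and Scott, 1958). The number of latent events is unknown, so a posterior sampler must move between spaces of different dimensions, as in reversible jump Markov chain Monte Carlo (RJMCMC) (Green, 1995). One approach maintains auxiliary *virtual events*, which are cheap to re-sample and can be turned into real events. Such samplers exist for Markov jump processes (Rao and Teh, 2013), piecewise-constant conditional intensity models (Qin and Shelton, 2015), Hawkes processes (Shelton et al., 2018), and deep Neyman-Scott processes (Hong et al., 2024).

Hong et al. (2024, Theorem 14) give one convergence theorem for this family. They show that the chain leaves every null set, deduce Harris recurrence from Roberts and Rosenthal (2006, Theorem 6), and apply the ergodic theorem for aperiodic Harris chains (Møller and Waagepetersen, 2003, Proposition 7.7). Most of the difficulty lies in the two quoted results. Their standard proofs need the existence of small sets, recurrence theory, and a splitting or coupling construction (Meyn and Tweedie, 1993).

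Shorter routes to convergence have been found, but they start from other hypotheses. Asmussen and Glynn (2011) derive Harris recurrence from the ergodic theorem when there is a transition density, whereas our chains change only a few events per step. The coupling proof of Kulik and Scheutzow (2014) assumes that transition probabilities from different states overlap. Scheutzow and Schindler (2020) show that such conditions are equivalent to irreducibility and aperiodicity, but the direction needed here passes through a small set and the classical theorem. The closest recent work is Forré (2026), which is self-contained and avoids small sets and couplings. It assumes that the law of the chain becomes absolutely continuous *w.r.t.* the target, and also that the target becomes absolutely continuous *w.r.t.* that law. The second property is not a hypothesis of Hong et al. (2024), and would first have to be derived from irreducibility and aperiodicity.

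We prove the theorem directly from its own hypotheses. The saving is that we never establish a minorization or an overlap bound, and we never need a jointly measurable transition density. We instead take a limit of the test functions that mix most slowly. This limit evolves deterministically along the chain, so the definition of aperiodicity applies to it directly.

The ingredients have a history. Our first step is a version of Roberts and Rosenthal (2006, Lemma 10) and Hong et al. (2024, Proposition 21). Our second step adapts a classical compactness property of integral operators, which Gerlach and Glück (2017) combine with the Jacobs-de Leeuw-Glicksberg decomposition to prove convergence of semigroups. The link between norm-preserved functions and the deterministic part of a chain is developed in Foguel (1969); see also Blackwell and Freedman (1964) on tail events and cyclic classes. Passing to a limit at which a monotone quantity is constant is the idea of LaSalle (1960). The final truncation of a density is standard and also appears in Forré (2026). Our contribution is to combine these ideas in a way that needs none of the surrounding theory. No result from these works is assumed.

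Section 2 describes the samplers. Section 3 states the theorem and its three supporting propositions, and Section 4 concludes. Appendix A contains the complete proof. Appendix B proves a refinement, which the main proof does not use.

## 2. Virtual-Event-Based RJMCMC

Events are located in a Borel set $S\subseteq\mathbb{R}^q$ with $q\ge1$ (*e.g.*, $S=[0,T]$). Let $S^*=\bigsqcup_{n\ge0}S^n$ be the set of finite lists of locations. We equip it with Lebesgue measure on each $S^n$ and unit mass on the empty list.

A state is a list of locations together with a label from a countable set $\mathcal L$. The label holds all discrete information, such as which events are virtual, their marks, and their parents. The state space $\Omega$ is a Borel subset of $\mathcal L\times S^*$, and $\mathcal U$ denotes the product of counting measure and the measure on $S^*$. All sets and functions below are measurable.

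**Definition 1 (virtual-event chain)** *A Markov chain $\mathcal C=(\mathcal C_0,\mathcal C_1,\dots)$ on $\Omega$, with kernel $P$ and invariant distribution $\Pi$, is a virtual-event chain if the following hold.*

- *(V1) $\Pi$ has a density w.r.t. $\mathcal U$ that is positive on $\Omega$.*
- *(V2) Step $m$ draws a list $\xi_m\in S^*$ whose conditional law, given the run so far, is absolutely continuous. The locations of $\mathcal C_m$ are selected from the entries of $\mathcal C_{m-1}$ and $\xi_m$, with no entry used twice. The selection and the new label are otherwise arbitrary.*

**Example 1 (the samplers of Hong et al., 2024, Section 5.1)** The target density there is positive on the state space, which is (V1). Impossible configurations are not counted as states; their proof relies on the same positivity. There are two types of proposals. A re-sampling proposal draws from a Poisson process with an integrable intensity $\lambda$. Listed in random order, the sample has density $e^{-\int\lambda}\prod_{i=1}^n\lambda(t_i)/n!$ on $S^n$. A proposal that changes virtualness, marks, or parents draws the empty list. A rejection keeps the old state. Choosing moves at random, or making several moves in one step, preserves absolute continuity. Hence (V2) holds.

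We write $Q^m$ for the law of $\mathcal C_m$ and $\|Q^m-\Pi\|_{\mathrm{TV}}=\sup_F|Q^m(F)-\Pi(F)|$. Probabilities are denoted by $\mathbb P$ for the initial distribution $Q^0$, and by $\mathbb P_x$ for the initial state $x$.

**Definition 2 (irreducibility and aperiodicity (Roberts and Rosenthal, 2006))** *Let $\Psi$ be a nonzero measure. The chain is $\Psi$-irreducible if, whenever $x\in\Omega$ and $\Psi(F)>0$, some $m\ge1$ satisfies $P^m(x,F)>0$. A cycle of length $d$ consists of disjoint sets $D_0,\dots,D_{d-1}$ of positive $\Pi$-measure with $P(x,D_{(i+1)\bmod d})=1$ for all $x\in D_i$. The chain is aperiodic if every cycle has length $1$.*

**Remark 3** *Hong et al. (2024) describe a cycle as a partition into $\Psi$-positive sets. We read this in the usual way, with $\Psi$ maximal and a null set left over. Nothing is lost by this reading, because a chain with a cycle of length $d\ge2$ in the sense of Definition 2 does not converge from $D_0$.*

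## 3. Convergence of RJMCMC

### 3.1 The Convergence Theorem

In the terminology of Hong et al. (2024), a real event undergoes a *drift combination* when it is made virtual and then discarded by a re-sampling.

**Theorem 4 (Hong et al., 2024, Theorem 14)** *Let $\mathcal C$ be a $\Psi$-irreducible and aperiodic virtual-event chain. Suppose that, from every initial state and with probability $1$, the virtual events are eventually re-sampled and each real event eventually undergoes a drift combination. Then, for every initial distribution,*
$$\lim_{m\to\infty}\|Q^m-\Pi\|_{\mathrm{TV}}=0.$$

The drift hypothesis enters through the time
$$\tau=\inf\{m\ge0:\mathcal C_m\text{ has no location in common with }\mathcal C_0\}.$$
By (V2), a newly drawn location almost surely differs from all initial locations. Thus $\tau$ is almost surely the time at which the last initial event is discarded. An event that stays virtual is discarded by a re-sampling, and an event that is or becomes real is discarded by its drift combination. There are finitely many initial events, so the hypothesis gives
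$$\mathbb P_x(\tau<\infty)=1\quad\text{for all }x\in\Omega. \tag{1}$$

### 3.2 Densities, Subsequences, and Cycles

Let $Pf(x)=\int f(y)P(x,dy)$, let $\|\cdot\|_2$ be the norm of $L^2(\Pi)$, and let
$$\mathcal B=\Big\{f:\Omega\to[-1,1]\ :\ \int f\,d\Pi=0\Big\}.$$
Invariance of $\Pi$ and the inequality $(Pf)^2\le P(f^2)$ show that $P$ maps $\mathcal B$ into itself and is a contraction of $L^2(\Pi)$.

The first proposition says that the chain has a density once its initial events are gone.

**Proposition 5** *For a virtual-event chain with any initial distribution, and any $k\ge1$, there is a nonnegative $p_k\in L^1(\Pi)$ such that*
$$\Big|\int f\,dQ^k-\int p_kf\,d\Pi\Big|\le\mathbb P(\tau>k)\quad\text{for all }f\in\mathcal B. \tag{2}$$

The second follows from the first by a diagonal argument.

**Proposition 6** *Suppose a virtual-event chain has $\mathbb P_x(\tau<\infty)=1$ for $\Pi$-almost every $x$. For any $f_1,f_2,\ldots\in\mathcal B$, a subsequence of $(P^nf_n)$ converges in $L^2(\Pi)$ to some $g\in\mathcal B$.*

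The third is the only place where irreducibility and aperiodicity are used.

**Proposition 7** *Suppose the chain is $\Psi$-irreducible and aperiodic. If $g\in\mathcal B$ and $\|P^kg\|_2=\|g\|_2$ for all $k\ge0$, then $\|g\|_2=0$.*

To obtain Theorem 4, we choose $f_n\in\mathcal B$ to nearly maximize $\|P^{2n}f_n\|_2$. The limit supplied by Proposition 6 then satisfies the hypothesis of Proposition 7. It follows that $\|P^nf\|_2\to0$ uniformly on $\mathcal B$, and Equation 2 turns this into convergence in total variation. The details are in Appendix A.

### 3.3 Necessity of the Drift Condition

The same argument describes what happens without the drift hypothesis.

**Corollary 8** *Every $\Psi$-irreducible and aperiodic virtual-event chain satisfies*
$$\lim_{m\to\infty}\|P^m(x,\cdot)-\Pi\|_{\mathrm{TV}}=\mathbb P_x(\tau=\infty)\quad\text{for all }x\in\Omega.$$
*For any initial distribution, $\limsup_m\|Q^m-\Pi\|_{\mathrm{TV}}\le\mathbb P(\tau=\infty)$.*

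Equation 1 is therefore necessary for the conclusion of Theorem 4. For convergence of a particular run, it suffices to check the drift hypothesis under that run's initial distribution. We prove the corollary in Appendix B.

## 4. Conclusion

We have proved the convergence theorem for virtual-event-based RJMCMC without the theory of Harris chains. The tools are the Fubini, Radon-Nikodym, and dominated convergence theorems, Jensen's inequality, and the separability of $L^1$. Detailed balance is not used, so the proof also covers samplers that combine their moves in a fixed order within each step.

Like the original proof, ours gives no rate of convergence, and the hypotheses must still be checked for each sampler. Hong et al. (2024, Section 5.5) treat that question for the four models in the introduction. Obtaining a rate by this method would require quantitative forms of Propositions 6 and 7.

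## Appendix A. Convergence of MCMC

### A.1 Existence of a Density

**Proof of Proposition 5** By (V2), Fubini's theorem, and induction on $k$, the law of $\boldsymbol\xi=(\xi_1,\dots,\xi_k)$ is absolutely continuous on $(S^*)^k$.

On the event $\{\tau\le k\}$, every entry of $\mathcal C_k$ comes from $\boldsymbol\xi$, and no entry is used twice. Hence $\mathcal C_k=\varphi(\boldsymbol\xi)$ for one of countably many maps $\varphi$. Each $\varphi$ is defined on $k$ lists of prescribed lengths, selects prescribed distinct entries in a prescribed order, and attaches a prescribed label.

Let $N\subseteq\Omega$ satisfy $\Pi(N)=0$. Then $\mathcal U(N)=0$ by (V1). Apart from the label, $\varphi$ is a coordinate projection, so $\varphi^{-1}(N)$ is null by Fubini's theorem. Therefore
$$\mathbb P(\mathcal C_k\in N,\ \tau\le k)\le\sum_\varphi\mathbb P\big(\boldsymbol\xi\in\varphi^{-1}(N)\big)=0.$$
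By the Radon-Nikodym theorem, the measure $\mathbb P(\mathcal C_k\in\cdot\,,\ \tau\le k)$ has a density $p_k$ *w.r.t.* $\Pi$. The rest of $Q^k$ has mass $\mathbb P(\tau>k)$, which gives Equation 2. ■

### A.2 Existence of a Convergent Subsequence

**Proof of Proposition 6** The space $L^1(\Pi)$ is separable, because the Borel $\sigma$-field of $\Omega$ is countably generated. By a diagonal argument, there is a subsequence of indices $n$ along which
$$\int u\,P^{n-k}f_n\,d\Pi$$
converges for every $k\ge1$ and every $u$ in a countable dense subset of $L^1(\Pi)$. Since $|P^{n-k}f_n|\le1$, it then converges for every $u\in L^1(\Pi)$.

Fix $x$ with $\mathbb P_x(\tau<\infty)=1$. Equation 2, for the chain started at $x$, gives
$$\Big|P^nf_n(x)-\int p_k\,P^{n-k}f_n\,d\Pi\Big|\le\mathbb P_x(\tau>k)\qquad(n\ge k).$$
Along the subsequence, the upper and lower limits of $P^nf_n(x)$ thus differ by at most $2\,\mathbb P_x(\tau>k)$. Letting $k\to\infty$ shows that they agree. So the subsequence converges $\Pi$-almost everywhere to its upper limit $g$. By dominated convergence, it converges in $L^2(\Pi)$ and $g\in\mathcal B$. ■

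### A.3 Functions Whose Norm Is Preserved

**Proof of Proposition 7** Irreducibility has two immediate consequences.

- (a) If the chain from some state stays in a set $D$ almost surely, then $\Psi(\Omega\setminus D)=0$.
- (b) If $\Psi(D)>0$, then $\Pi(D)=\int\sum_{m\ge1}2^{-m}P^m(x,D)\,\Pi(dx)>0$.

The variance of $g(\mathcal C_k)$ under $\mathbb P_x$ is $P^k(g^2)(x)-(P^kg(x))^2$. Its integral against $\Pi$ is $\|g\|_2^2-\|P^kg\|_2^2=0$. Hence, for $\Pi$-almost every $x$,
$$\mathbb P_x\big(g(\mathcal C_k)=c_k\text{ for all }k\ge0\big)=1,\qquad\text{where }c_k=P^kg(x).$$
Fix such an $x$, and for $j\ge0$ let
$$D_j=\big\{y:\ \mathbb P_y\big(g(\mathcal C_k)=c_{j+k}\text{ for all }k\ge0\big)=1\big\}.$$
Then $x\in D_0$. The Markov property gives $P(y,D_{j+1})=1$ for $y\in D_j$, so $\Pi(D_j)\le\Pi(D_{j+1})$ by invariance. If $D_i$ and $D_j$ intersect, then $c_{i+k}=c_{j+k}$ for all $k\ge0$, and hence $D_i=D_j$.

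The chain from $x$ stays in $\bigcup_jD_j$, so (a) and (b) give $\Pi(D_J)>0$ for some $J$. The sets $D_J,D_{J+1},\dots$ all have measure at least $\Pi(D_J)$, so two of them intersect. Choose $i\ge J$ and $d\ge1$ with $D_i=D_{i+d}$ and $d$ as small as possible. Then $D_i,\dots,D_{i+d-1}$ are disjoint and form a cycle. Aperiodicity gives $d=1$.

Consequently, $c_k$ equals a constant $b$ for all $k\ge i$, the chain never leaves $D_i$, and $g=b$ on $D_i$. By (a), $g=b$ holds $\Psi$-almost everywhere, so $b$ does not depend on $x$.

We have shown that $P^kg\to b$ $\Pi$-almost everywhere. Dominated convergence gives $b=\int g\,d\Pi=0$, and then $\|g\|_2=\lim_k\|P^kg\|_2=0$. ■

### A.4 Convergence in Total Variation

**Proof of Theorem 4** The numbers $a_n=\sup_{f\in\mathcal B}\|P^nf\|_2$ decrease to a limit $a\ge0$. Choose $f_n\in\mathcal B$ with $\|P^{2n}f_n\|_2\ge a-1/n$. Since $P$ is a contraction,
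$$a-1/n\ \le\ \|P^k(P^nf_n)\|_2\ \le\ a_n\qquad(0\le k\le n). \tag{3}$$
By Equation 1 and Proposition 6, a subsequence of $(P^nf_n)$ converges in $L^2(\Pi)$ to some $g\in\mathcal B$. Passing to the limit in Equation 3 gives $\|P^kg\|_2=a$ for all $k\ge0$. Proposition 7 now yields $a=0$.

For $F\subseteq\Omega$, let $f=\mathbb 1_F-\Pi(F)\in\mathcal B$. For any $M>0$, Equation 2 and the bound $p_k\le M+(p_k-M)^+$ give
$$|Q^{k+n}(F)-\Pi(F)|=\Big|\int P^nf\,dQ^k\Big|\le Ma_n+\int(p_k-M)^+\,d\Pi+\mathbb P(\tau>k).$$
The right side does not depend on $F$. Letting $n\to\infty$, then $M\to\infty$, and then $k\to\infty$, we obtain
$$\limsup_{m\to\infty}\|Q^m-\Pi\|_{\mathrm{TV}}\le\mathbb P(\tau=\infty). \tag{4}$$
The right side is $0$ by Equation 1. ■

## Appendix B. The Limiting Distance

**Proof of Corollary 8** The derivation of Equation 4 needed $\mathbb P_x(\tau<\infty)=1$ only for $\Pi$-almost every $x$. We show that this holds automatically.

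Let $\Pi(F)>0$ and $h(x)=\mathbb P_x(\mathcal C_m\notin F\text{ for all }m\ge0)$. Then $h\le Ph$, and both sides have the same integral, so $Ph=h$ in $L^2(\Pi)$. Proposition 7, applied to $h-\int h\,d\Pi$, shows that $h$ is constant almost everywhere. The constant is $0$, because $h=0$ on $F$. Thus, from almost every state, the chain visits $F$ almost surely.

For an open ball $W\subseteq\mathbb R^q$ with rational center and radius, let $F_W$ be the set of states with no location in $W$. For each $t\in S$, almost every state has no event at $t$, by (V1). Since states are finite lists, $\Pi(F_W)\to1$ as balls $W$ containing $t$ shrink to $t$. Hence the countably many balls with $\Pi(F_W)>0$ cover $S$. From almost every state, the chain almost surely visits each of these sets $F_W$, and so discards each initial event. This proves Equation 4 without the drift hypothesis.

For the lower bound, fix $x$ and let $N$ be the set of states that share a location with $x$. Then $\Pi(N)=0$, so for every $m$,
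$$\|P^m(x,\cdot)-\Pi\|_{\mathrm{TV}}\ge P^m(x,N)\ge\mathbb P_x(\tau=\infty).$$
Together with Equation 4 for the chain started at $x$, this gives the stated limit. ■
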